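# Which Topics Does a Full Dependence Mixture Learn? It Depends on the Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Full Dependence Mixture (FDM) algorithm of Fisher, Kozdoba and Mannor learns topics by fitting the token co-occurrence matrix with a stochastic optimizer. Even with anchor words and infinite data, its loss has a continuum of global minimizers, almost all with wrong topics. We ask which minimizer the algorithm selects at small learning rates. For LDA with concentration at most one and sufficiently many, sufficiently spread anchored topics, we prove that the sampling noise carries Adam from *every* global minimizer to the true topics. No penalty or search for anchor words is involved. For topics with disjoint supports, the same noise keeps plain SGD away from the true topics, again from every global minimizer. For general topic correlations and diffuse dictionaries, we show that the true topics uniquely minimize Adam's implicit regularizer. Finite projective planes show that global convergence needs some bound on the concentration.

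## 1 Introduction

A topic model describes each document as a mixture of a few distributions on tokens. Fisher, Kozdoba and Mannor [9] learn these distributions by minimizing a single unregularized Kullback–Leibler loss. They prove that the true topics are the only asymptotic minimizer among topics that have anchor words. Their algorithm does not enforce this restriction, but they observe that its output satisfies it. They allow any stochastic gradient optimizer, and use Adam in their experiments.

In this paper we identify a mechanism that produces the anchor words, and show that it depends on this choice of optimizer.

### 1.1 Problem Description

There are $N$ tokens and $T\ge2$ true topics $\mu^*_t$. The tokens of a document $d$ are sampled independently from $\sum_t\theta_d(t)\mu_t^*$, where the $\theta_d$ are i.i.d. Set $\Theta=\mathbb E\,\theta_d\theta_d^\top$. An FDM is a matrix
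$$M(\mu,\alpha)=\sum_{i,j\le T}\alpha_{ij}\,\mu_i\otimes\mu_j ,$$
where $\alpha$ and the $\mu_t$ are probability distributions. As the number $D$ of documents grows, the empirical co-occurrence matrix $\widehat M$ converges almost surely to $M=M(\mu^*,\Theta)$. The loss becomes
$$L(\mu,\alpha)=-\sum_{u,v}M_{uv}\log M(\mu,\alpha)_{uv}.$$

Throughout, $\Theta$ is nonsingular with positive entries, and all token frequencies $p_w=\sum_vM_{wv}$ are positive. Every true topic has an *anchor word*, a token that occurs in no other true topic. As in [9], we measure the error by
$$\mathrm{err}=\min_{\text{relabelings}}\frac1T\sum_t|\mu_t-\mu^*_t|_1 .$$

We call a global minimizer of $L$ a *fit*. The set of fits is $\mathcal F=\{(\mu,\alpha):M(\mu,\alpha)=M\}$. It has dimension $T(T-1)$, because the true topics can be mixed with one another while $\alpha$ compensates.

For example, let $\mathrm{LDA}(\lambda)$ denote the model $\theta_d\sim\mathrm{Dir}(\lambda/T,\dots,\lambda/T)$. The blurred topics $(1-z)\mu_t^*+zp$ belong to a fit for every $0\le z\le1-(1+\lambda)^{-1/2}$. The synthetic experiment in [9] uses $\lambda=1$ and $T=500$. With these values and disjoint topics, the error of a blurred fit can reach $0.58$.

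### 1.2 Optimization on the Set of Fits

The algorithm keeps sampling token pairs after the loss has converged. This noise causes a slow drift along $\mathcal F$. If $H_\ell$ are the diagonal entries of the Fisher information, then SGD decreases $\sum_\ell H_\ell$ and Adam decreases $\sum_\ell\sqrt{H_\ell}$ [15, 16, 17].

These two quantities can order the fits in opposite ways. A fit can be written as $M=\sum_tb_t\otimes k_t$, where $b_t$ is proportional to the $t$-th topic and $k_t$ describes the tokens that accompany it. Anchor words force $b_t=\sum_iA_{it}\mu_i^*$ with $A\ge0$, and then $k_i^*=\sum_tA_{it}k_t$. The main part of Adam's regularizer turns out to be $\sum_{t,w}b_t(w)\|k_t\|_{(w)}$, for certain norms that depend only on $M$. The triangle inequality gives
$$\sum_{t,w}b_t(w)\|k_t\|_{(w)}=\sum_{i,w}\mu_i^*(w)\sum_tA_{it}\|k_t\|_{(w)}\ \ge\ \sum_{i,w}\mu_i^*(w)\|k_i^*\|_{(w)} ,$$
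so this part is smallest at the truth.

The regularizer of SGD instead measures, roughly, how confidently a pair of tokens is assigned to topics. For disjoint topics, blurring lowers it.

### 1.3 Results

Our main result is that, for a class of LDA models with $\lambda\le1$, Adam's drift converges to the true topics from every starting fit (Theorem 4.1). The constants in the hypotheses are absolute. For disjoint uniform topics, a constant number of words per topic suffices, however large $T$ is.

For general $\Theta$ and diffuse dictionaries, the truth is the unique minimizer of Adam's regularizer and a local attractor (Theorem 4.2). SGD is inconsistent for all disjoint topics (Theorem 4.3). These results describe the algorithm after it has minimized the loss. We do not prove that the initial descent succeeds from a random initialization.

## 2 Literature

Anchor words were introduced by Donoho and Stodden [8]. The algorithms of [2, 3, 4] search for them explicitly and have finite sample guarantees, which we do not provide. Third moments identify LDA without anchor words [1].

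The non-uniqueness of the FDM factorization is known. Huang, Fu and Sidiropoulos [10, 11] remove it by minimizing $|\det\alpha|$, under a condition weaker than anchor words. In [11] they add this penalty to the loss $L$ and prove convergence of their algorithm to a stationary point. Here there is no penalty, and we identify the limit of the dynamics.

The drift of SGD along a manifold of minimizers was studied in [5, 7]. Li, Wang and Arora [15] derived its limit, building on Katzenberger [12]. Li, Wen and Lyu [16] discovered the regularizer $\sum_\ell\sqrt{H_\ell}$ for Adam under label noise. Zhang, Wen, Li and Lyu [17] extended it to the parameter regime used below.

Proposition 3.1 is a version of those results, and we claim no novelty for the limit flow. We include a proof because [16, 17] assume a compact manifold of minimizers, while ours is unbounded. The recovery guarantees in [15, 16] concern sparse regression with diagonal linear networks. We know of no earlier proof that optimizer noise identifies the parameters of a topic model.

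## 3 Formal Algorithm Specification

As in [9], the parameter $\phi=(\mu,\alpha)$ is the blockwise softmax of free variables $x\in\mathbb R^{TN+T^2}$. We write $M(x)$ for the corresponding FDM. At step $n$, let $g_n$ be the average of $-\nabla\log M(x_n)_{uv}$ over $B$ independent pairs $(u,v)\sim M$. With coordinatewise operations, the update is
$$\mathsf m_{n+1}=\beta\mathsf m_n+(1-\beta)g_n,\qquad \mathsf v_{n+1}=(1-\rho)\mathsf v_n+\rho g_n^2,\qquad x_{n+1}=x_n-\eta\,\mathsf v_{n+1}^{-\gamma}\mathsf m_{n+1}.$$
For $\gamma=0$ this is SGD, with momentum if $\beta>0$. For $\gamma=1/2$ it is Adam [13], without bias correction or stabilizing constant.

Let $\Gamma=\{x:M(x)=M\}$. This is a smooth manifold, which softmax maps onto the strictly positive fits. For a matrix $Z$ put $\|Z\|^2=\sum_{u,v}Z_{uv}^2/M_{uv}$. On $\Gamma$ define
$$H_\ell=\|\partial M(x)/\partial x_\ell\|^2,\qquad \Psi_\gamma=\sum_\ell H_\ell^{1-\gamma}.$$
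The *Adam flow* ($\gamma=1/2$) and the *SGD flow* ($\gamma=0$) are the curves $x(\tau)$ in $\Gamma$ that satisfy
$$\sum_\ell H_\ell^\gamma\,x'_\ell\,\xi_\ell=-d\Psi_\gamma[\xi]\qquad\text{for all $\xi$ tangent to $\Gamma$ at $x$}.\tag{1}$$
We abbreviate $\Psi=\Psi_{1/2}$. Both $\Psi$ and $\Psi_0$ extend to all of $\mathcal F$ by (4) below.

**Proposition 3.1.** *Fix $B$, $\beta\in[0,1)$ and an initial state with $\mathsf v_0>0$. Suppose that the descent succeeds, meaning that the solution of $x'=-\mathsf v_0^{-\gamma}\nabla L(x)$ from $x_0$ converges to some $\bar x\in\Gamma$. Let $x(\cdot)$ solve (1) from $\bar x$, and let $\tau>0$ lie in its interval of existence. If $\eta\to0$ with $\eta^2\ll\rho\ll\eta$, then*
$$x_n\to x(\tau)\ \text{ in probability},\qquad n=\lfloor4(1-\gamma)B^{1-2\gamma}\tau/\eta^2\rfloor .$$

## 4 Consistency

Let $\mathcal A_t$ be the set of anchor words of topic $t$, and let $V_t=\sum_w\sqrt{\mu^*_t(w)}$. Then $V_t^2$ is an effective vocabulary size. For a uniform topic it equals the number of words.

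**Theorem 4.1 (Adam is consistent).** *There is an absolute constant $C$ with the following property. Consider $\mathrm{LDA}(\lambda)$ with $0<\lambda\le1$. Suppose that for some $a\in(0,1]$ and all $t$,*
$$\sum_{w\in\mathcal A_t}\mu_t^*(w)\ge a,\qquad\sum_{w\in\mathcal A_t}\sqrt{\mu_t^*(w)}\ge aV_t,\qquad \min\{V_t^2,\ T/\lambda\}\ge C/a^3 .$$
*Then from every point of $\Gamma$ the Adam flow exists for all time, and $\mathrm{err}\to0$ exponentially fast.*

The proof shows that for $\lambda\le1$ all fits can be retracted toward the truth along straight lines, in suitable coordinates, and that $\Psi$ strictly decreases along these lines. A separate argument excludes stalling at the boundary of $\mathcal F$, where the softmax degenerates.

**Theorem 4.2 (General correlations).** *For every $\Theta$ there is $c(\Theta)>0$ with the following property. Suppose that $|\sum_ty_t\mu_t^*|_1\ge\sigma|y|_1$ for all $y\in\mathbb R^T$, where $\sigma>0$, and that $\max_wp_w\le c(\Theta)\sigma^4$. Then, up to relabeling, $(\mu^*,\Theta)$ is the unique minimizer of $\Psi$ on $\mathcal F$. The conclusion of Theorem 4.1 holds for all starting fits in a neighborhood of it, and for every point of $\Gamma$ if $T=2$.*

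**Theorem 4.3 (SGD is inconsistent).** *Suppose that the true topics have disjoint supports.*

*(a) There is $r>0$, depending on the model, such that from every point of $\Gamma$ the SGD flow exists for all time and $\liminf_{\tau\to\infty}\mathrm{err}\ge r$.*

*(b) For $\mathrm{LDA}(\lambda)$ with $\lambda\le1$, every fit with $\Psi_0\le\min_{\mathcal F}\Psi_0+c\lambda$ has $\mathrm{err}\ge c\lambda$. Here $c>0$ is absolute.*

These theorems transfer to the algorithm run on a corpus. For a fixed number of steps, the law of the iterates is continuous in the sampling distribution, and $\widehat M\to M$. So under the hypotheses of Proposition 3.1 and Theorem 4.1, Adam with pairs sampled from $\widehat M$ satisfies
$$\lim_{\tau\to\infty}\ \lim_{\eta\to0}\ \lim_{D\to\infty}\ \mathbb E\,\mathrm{err}(x_n)=0 .$$
For SGD and disjoint topics, the corresponding lower limit is at least $r$. Both statements apply when $\lambda=1$ and there are at least $C$ disjoint uniform topics with at least $C$ words each.

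The bound on $\lambda$ cannot simply be dropped.

**Proposition 4.4.** *For every large prime $q$, there is a model with $T=q^2+q+1$ that satisfies all hypotheses of Theorem 4.1 except $\lambda\le1$, and a solution of the Adam flow along which $\mathrm{err}\ge2-2/(q+1)$.*

## 5 Conclusions

The FDM loss determines the span of the topics, and the optimizer chooses the topics within it. In the regime studied here, Adam supplies the anchor word restriction that the consistency theorem of [9] assumes, and SGD can destroy it.

Our constants are not optimized, and we do not claim that they cover the experiments in [9]. We also do not treat $\rho\asymp\eta$, where an additional drift appears [17]. That case and finite sample rates remain open.

---

# Supplementary Material

## A Outline

Section B parametrizes the fits and splits $\Psi$ into a main part and a remainder. Section C gives a convergence criterion. Sections D–H prove the statements of the main text.

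We write $|\cdot|_1$ for the entrywise $\ell_1$ norm, $J$ for the all-ones matrix, $e_w$ for a standard basis vector, and $f\odot g=f\otimes g+g\otimes f$. A star marks a value at the truth. We put $\vartheta=\min_{ij}\Theta_{ij}$.

## B The Fits and Their Regularizer

The matrix $M$ has rank $T$, so the topics of any fit form a basis of $\mathrm{span}\{\mu_i^*\}$. Evaluating at anchor words shows that their coefficients are nonnegative. For an invertible $A\ge0$ put
$$R=A^{-1},\quad S=R\Theta R^\top,\quad U=R\Theta=SA^\top,\quad b_t=\sum_iA_{it}\mu_i^*,\quad k_t=\sum_sU_{ts}\mu_s^* .\tag{2}$$
The fits are then exactly the parameters
$$\mu_t=b_t/|b_t|_1,\qquad \alpha_{ij}=|b_i|_1|b_j|_1S_{ij}$$
with $S\ge0$. Rescaling the columns of $A$ does not change the fit. We have $M=\sum_tb_t\otimes k_t$ and $\sum_tA_{it}k_t=k_i^*$.

Suppose that $A=I+X$, where $X\ge0$ has zero diagonal. We call the variation $\dot A=-X$ the *retraction*. Dots denote derivatives along it, unless another variation is specified. Since $RX=I-R$,
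$$\dot U=(I-R)U,\qquad\dot S=(I-R)S+S(I-R)^\top.\tag{3}$$

Differentiating the softmax, and using that $\alpha$ is symmetric at a fit, gives for the topic and correlation coordinates respectively
$$\sqrt{H_{t,w}}=b_t(w)\,\|(e_w-\mu_t)\odot k_t\|,\qquad\sqrt{H_{ij}}=\alpha_{ij}\|\mu_i\otimes\mu_j-M\|.\tag{4}$$
In Sections B–E no true topic is a point mass. The hypotheses of Theorems 4.1 and 4.2 ensure this. Then $\sqrt{H_\ell}=c_\ell(\phi)\phi_\ell$, where $c_\ell$ is smooth and positive near the compact set $\mathcal F$.

Let $r_w=M_{w\cdot}/p_w$. Define
$$\langle f,g\rangle_w=\sum_v(1+\mathbb 1_{v=w})\frac{f(v)g(v)}{r_w(v)},$$
with norm $|\cdot|_w$. If $\bar\pi$ is the largest row sum of $\Theta$, then
$$|f|_1\le|f|_w,\qquad|\langle f,g\rangle_w|\le2|f/r_w|_\infty|g|_1,\qquad r_w\ge(\vartheta/\bar\pi)\sum_s\mu_s^* .\tag{5}$$
The main part of $\Psi$ is
$$F=\sum_{t,w}b_t(w)\|e_w\odot k_t\|=\sum_{i,w}\sqrt{2/p_w}\,\mu_i^*(w)\sum_tA_{it}|k_t|_w .\tag{6}$$

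**Lemma B.1.** *Write $\hat k_t=k_t/|k_t|_w$, suppressing $w$. Then*
$$\dot F=-\sum_{i,t}X_{it}\sum_w\sqrt{2/p_w}\,\mu_i^*(w)\,G_{itw},\qquad G_{itw}=\Big\langle\hat k_t-\hat k_i,\ \sum_sR_{ts}k_s\Big\rangle_w .$$

*Proof.* The derivative of $\sum_tA_{it}|k_t|_w$ is $\sum_t\langle\hat k_t,A_{it}\dot k_t-X_{it}k_t\rangle_w$. The second arguments sum to zero, because $\sum_tA_{it}k_t$ is constant. We may therefore replace $\hat k_t$ by $\hat k_t-\hat k_i$, which removes the term $t=i$. For $t\ne i$ we have $A_{it}=X_{it}$, and (3) gives $k_t-\dot k_t=\sum_sR_{ts}k_s$. ∎

**Lemma B.2.** *Let $A=I+X$ represent a fit. Suppose that $A$, $R$ and $T\Theta$ have absolute row and column sums at most $\kappa$, and that $T|k_t|_1\ge1/\kappa$ for all $t$. Then*
$$|\dot\Psi-\dot F|\le C(\kappa)\frac{|X|_1}{T\sqrt\vartheta}.$$
*Moreover, every fit satisfies $|\Psi-F|\le2\sqrt T+\vartheta^{-1/2}$.*

*Proof.* Implied constants depend only on $\kappa$. The row and column sums of $U$ and $S$ are $O(1/T)$. By (3) and $I-R=RX$, both $|\dot U|_1$ and $|\dot S|_1$ are $O(|X|_1/T)$. Also $1\le|b_t|_1\le\kappa$. Since $M\ge\vartheta\,\mu_a^*\otimes\mu_b^*$, we have $\|\mu_a^*\otimes\mu_b^*\|\le\vartheta^{-1/2}$.

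*Correlation coordinates.* Put $\Lambda_{abij}=A_{ai}S_{ij}A_{bj}$. Then
$$\alpha_{ij}(\mu_i\otimes\mu_j-M)=\sum_{a,b}\Lambda_{abij}(\mu_a^*\otimes\mu_b^*-M),$$
and $\|\mu_a^*\otimes\mu_b^*-M\|^2=\|\mu_a^*\otimes\mu_b^*\|^2-1$. These coordinates therefore contribute at most $\vartheta^{-1/2}$ to $\Psi$, and at most $\vartheta^{-1/2}|\dot\Lambda|_1$ to $|\dot\Psi|$. The product rule gives $|\dot\Lambda|_1=O(|X|_1/T)$.

*Topic coordinates.* Put $Z_t=\mu_t\odot k_t$. From $b_t\otimes k_t\le M$ we get
$$\|Z_t\|\le2\sqrt{|k_t|_1/|b_t|_1}.$$
Together with $\sum_t|b_t|_1|k_t|_1=1$, this proves the bound on $|\Psi-F|$. Under the hypotheses it also gives $\|Z_t\|=O(T^{-1/2})$.

The unit vectors along nonzero $Y$ and $Y-Z$ differ by at most $2\|Z\|/\|Y\|$. Apply this with $Y=e_w\odot k_t$. The topic coordinates then contribute to $|\dot\Psi-\dot F|$ at most
$$\sum_t|\dot b_t|_1\|Z_t\|+\sum_t|b_t|_1\|\dot Z_t\|+2\sum_t|b_t|_1\|Z_t\|\max_w\frac{|\dot k_t|_w}{|k_t|_w}.$$
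The first sum is $O(|X|_1/\sqrt T)$, which suffices because $T\sqrt\vartheta\le1$. The coefficients of all the $\dot\mu_t$ in the basis $\mu^*$ have total $\ell_1$ norm at most $2|X|_1$, so the second sum is $O(\vartheta^{-1/2}|X|_1/T)$. By (5), $|\dot k_t|_w/|k_t|_w=O(\sqrt{T/\vartheta})\,|\dot U_{t\cdot}|_1$, so the third sum obeys the same bound. ∎

## C A Convergence Criterion

Fix $c_0>0$. Call a fit *good* if, after relabeling, it is represented by some $A=I+X$ for which

- **(R1)** $\dot S_{ij}>0$ whenever $S_{ij}=0$;
- **(R2)** $\dot\Psi\le-c_0|X|_1$.

**Lemma C.1.** *Suppose that, along a maximal solution of the Adam flow, $\phi(\tau)$ stays in a compact subset of a relatively open set of good fits. Then the solution exists for all time, and $\mathrm{err}\to0$ exponentially fast.*

*Proof.* Let $\nu^2=\sum_\ell c_\ell\phi_\ell x_\ell'^2$. By (1), $\Psi'=-\nu^2$. Any variation $\dot\phi$ of a positive fit lifts to the tangent vector $\xi=\dot\phi/\phi$ of $\Gamma$. So (1) and Cauchy–Schwarz give
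$$\sum_\ell c_\ell\dot\phi_\ell\,x'_\ell=-\dot\Psi,\qquad|\dot\Psi|\le C\nu\Big(\sum_\ell\dot\phi_\ell^2/\phi_\ell\Big)^{1/2}.\tag{7}$$

*The trajectory has a limit.* We use the Kurdyka–Łojasiewicz inequality on submanifolds [14, 6]: if $f>0$ is a smooth semialgebraic function on a bounded semialgebraic submanifold, then there is $\varsigma<1$ such that $|\nabla f|\ge f^\varsigma$ wherever $f$ is small enough.

Let $\Psi_\infty$ be the limit of $\Psi$ along the solution. Unless the solution is constant, $\Psi>\Psi_\infty$. Apply the inequality to $f=\Psi-\Psi_\infty$ on $\{\sqrt\phi:\phi\in\mathcal F,\ \phi>0,\ \Psi>\Psi_\infty\}$. By (7), $|\nabla f|\le C\nu$. Hence eventually $-(f^{1-\varsigma})'\ge c\nu$, and $\int\nu\,d\tau<\infty$.

The softmax formula gives $(\log\phi_\ell)'=x_\ell'+O(\nu)$, and so $|\phi'|=O(\nu)$. Thus $\phi(\tau)$ converges to a good fit, represented by $I+X_\infty$. Let $\mathcal Z$ be the set of coordinates that vanish there.

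*The limit is the truth.* Near the limit, use the variation $\dot A=-X_\infty+\zeta J$ with a small fixed $\zeta>0$. It increases every coordinate in $\mathcal Z$. For a correlation coordinate this follows from (R1). If $b_t(w)=0$ at the limit, then $\dot b_t(w)=\zeta\sum_i\mu_i^*(w)>0$. If $X_\infty\ne0$, then (R2) lets us also require $\dot\Psi\le-c<0$ near the limit.

For late times put
$$\Phi=\sum_{\ell\in\mathcal Z}c_\ell\dot\phi_\ell\log(1/\phi_\ell)\ge0 .$$
The weights $c_\ell\dot\phi_\ell$ are smooth in $\phi$ and bounded below by a positive constant. For $\ell\notin\mathcal Z$ we have $x'_\ell=O(\nu)$. Therefore (7) yields
$$\Phi'\le\dot\Psi+C\nu(1+\Phi).\tag{8}$$

Suppose that the interval of existence is finite. Then (8) and Gronwall's inequality bound $\Phi$, so $\mathcal Z$ is empty. Hence $|x'|=O(\nu)$, and $x(\tau)$ converges in $\Gamma$. This contradicts maximality.

Suppose next that $X_\infty\ne0$. Gronwall's inequality again bounds $\Phi$, and integrating (8) then gives $\Phi\to-\infty$. This is impossible, so $X_\infty=0$.

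*The rate.* Every small $X\ge0$ gives a fit, because $\Theta>0$. So (R2) implies $\Psi-\Psi^*\asymp|X|_1$ near the truth. There the retraction satisfies $|\dot\phi_\ell|\le C\phi_\ell$ and $|\dot\phi|_1\le C|X|_1$. By (7) and (R2), $\nu^2\ge c|X|_1$. Hence $\Psi-\Psi^*$ decays exponentially, and so does $\mathrm{err}=O(|X|_1)$. ∎

## D Proof of Theorem 4.1

Put $\epsilon=\lambda/(1+\lambda)\le1/2$ and $h=\epsilon/T\le1/4$. The Dirichlet moments give
$$K:=T\Theta=(1-\epsilon)I+hJ,\qquad K^{-1}=\frac{I-hJ}{1-\epsilon}.$$
A bar on $S$, $U$ or $k_t$ denotes multiplication by $T$. Thus $A\bar U=A\bar SA^\top=K$. Let $d=R\mathbf1=\bar U\mathbf 1$, which is positive because $\bar U$ is nonnegative and invertible.

**Lemma D.1.** *If $\lambda\le1$, then after relabeling every fit is represented by some $A=I+X$ such that, for $i\ne j$,*
$$\tfrac12<d_j\le1,\quad X_{ij}\le4h,\quad\bar S\le\bar U\le K,\quad\bar S_{jj}\ge1-\epsilon,\quad|R_{ij}|\le2h,\quad\tfrac12\le R_{jj}\le2 .$$
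*Matrix inequalities here are entrywise. Moreover, (R1) holds.*

*Proof.* The matrices $Q=A\,\mathrm{Diag}(d)$ and $P=\mathrm{Diag}(d)^{-1}\bar U$ are row stochastic and satisfy $QP=K$. They do not depend on the column scaling of $A$.

The entry $K_{jj}>1/2$ is an average of column $j$ of $P$. So each column of $P$ has an entry above $1/2$. These entries lie in distinct rows, and we relabel to put them on the diagonal. For $i\ne j$, the inequality $Q_{ij}P_{jj}\le h$ gives $Q_{ij}<2h\le1/2$.

Next, $PQ=Q^{-1}KQ=(1-\epsilon)I+hJQ$ has diagonal entries above $1/2$. So each column of $Q$ also has an entry above $1/2$, which must be $Q_{jj}$. Scale $A$ to have unit diagonal. Then $d_j=Q_{jj}\in(\frac12,1]$ and $X_{ij}=Q_{ij}/d_j\le4h$. Since $A\ge I$, we get $\bar S\le\bar SA^\top=\bar U\le A\bar U=K$.

The matrix $\bar S$ is positive definite, with inverse $A^\top K^{-1}A$. With $m=\sum_iX_{ij}$,
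$$(1-\epsilon)(\bar S^{-1})_{jj}=1+\sum_iX_{ij}^2-h(1+m)^2\le1+4hm-h(1+m)^2\le1 .$$
Hence $\bar S_{jj}\ge1/(\bar S^{-1})_{jj}\ge1-\epsilon$. The bounds on $R$ now follow from $\bar U=RK$, that is,
$$(1-\epsilon)R_{is}=\bar U_{is}-hd_i.\tag{9}$$

For (R1), let $S_{ij}=0$, so that $i\ne j$. By (3) and (9),
$$(1-\epsilon)T\dot S_{ij}=\sum_s(hd_i-\bar U_{is})\bar S_{sj}+\sum_s(hd_j-\bar U_{js})\bar S_{si}.$$
In the first sum the term $s=i$ vanishes. For $s\notin\{i,j\}$ use $\bar U_{is}\le h$, together with $\sum_{s\ne j}\bar S_{sj}\le d_j-\bar S_{jj}$. The first sum is then at least
$$(hd_i-\bar U_{ij})\bar S_{jj}-h(1-d_i)(d_j-\bar S_{jj})=(h-\bar U_{ij})\bar S_{jj}-h(1-d_i)d_j .$$
The second sum has the same bound with $i$ and $j$ exchanged. Also,
$$\bar U_{ij}+\bar U_{ji}=(\bar SX^\top+X\bar S)_{ij}\le(A\bar SA^\top)_{ij}=h.$$
Using $\bar S_{ii},\bar S_{jj}\ge1/2$, we conclude that
$$(1-\epsilon)T\dot S_{ij}\ge\frac h2-h(1-d_i)d_j-h(1-d_j)d_i=\frac h2(2d_i-1)(2d_j-1)>0 .\qquad∎$$

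*Proof of the theorem.* It remains to verify (R2) at every fit. By (5), $r_w\ge h\sum_s\mu_s^*$. By $\bar U\le K$, we have $\sum_s\bar k_s\le\sum_s\mu_s^*$. So $f_t=\sum_{s\ne t}R_{ts}\bar k_s$ satisfies
$$|f_t|\le2h\sum_s\mu_s^*\le2r_w\ \text{ pointwise},\qquad|f_t|_1\le1 .$$
Then (5) gives $|f_t|_w\le2$. Consequently, for all $w$ and $i\ne t$,
$$TG_{itw}\ge\tfrac12\big(|\bar k_t|_w-\langle\hat k_i,\bar k_t\rangle_w\big)-4\ge-4 .$$

Now let $w\in\mathcal A_i$. Then $r_w=\bar k_i^*\ge\bar k_i$ and $|\bar k_i|_w\ge d_i>1/2$. Thus $\hat k_i\le2r_w$, and $\langle\hat k_i,\bar k_t\rangle_w\le4$. On $\mathcal A_t$ we have $r_w=h\mu_t^*$ and $\bar k_t\ge\mu_t^*/2$, so $|\bar k_t|_w\ge\frac12\sqrt{a/h}$. Combining the two cases,
$$TG_{itw}\ge\tfrac14\sqrt{a/h}\;\mathbb 1_{w\in\mathcal A_i}-6 .$$

The weight $\sqrt{2/p_w}\,\mu_i^*(w)$ is at most $\sqrt{2T\mu_i^*(w)}$, with equality on $\mathcal A_i$. If $C\ge48^2$, then $h\le a^3/48^2$, and Lemma B.1 gives
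$$\dot F\le-\sqrt{\frac2T}\sum_{i,t}X_{it}V_i\Big(\frac{a^{3/2}}{4\sqrt h}-6\Big)\le-\frac{\sqrt{2C}}8\cdot\frac{|X|_1}{\sqrt\epsilon}.$$

By Lemma D.1, Lemma B.2 applies with $\kappa=3$. Since $T\sqrt\vartheta=\sqrt\epsilon$, it bounds $|\dot\Psi-\dot F|$ by an absolute constant times $|X|_1/\sqrt\epsilon$. So (R2) holds once $C$ is large enough. Every fit is good, and Lemma C.1 completes the proof. ∎

## E Proof of Theorem 4.2

Constants in this section depend only on $\Theta$. Write $\bar p=\max_wp_w$, and first normalize $A$ to be column stochastic. The matrices that represent fits form a compact set depending only on $\Theta$. Indeed, they are the solutions of $A\alpha A^\top=\Theta$ for some probability matrix $\alpha$, and this equation forces invertibility. Let $\delta(A)$ be the $\ell_1$ distance from $A$ to the nearest permutation matrix.

In an inner product space, a unit vector $e$ and a vector $k\ne0$ satisfy
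$$|k|-\langle k,e\rangle\ge\frac{\mathrm{dist}(k,\mathbb Re)^2}{2|k|}.\tag{10}$$
Apply this in (6) with $e=k_i^*/|k_i^*|_w$, noting that $\sum_tA_{it}\langle k_t,e\rangle_w=|k_i^*|_w$. By (5), $|k_t|_w\le\sqrt{2/\vartheta}$, and $|\cdot|_w$ dominates $|\cdot|_1$. We obtain
$$F-F^*\ge c\,\sigma^2\bar p^{-1/2}E(A),\qquad E(A)=\sum_{i,t}A_{it}\,\mathrm{dist}_{\ell_1}(U_{t\cdot},\mathbb R\Theta_{i\cdot})^2 .$$

A row of $U$ is nonzero, so it is proportional to at most one row of $\Theta$. Thus $E$ vanishes only at permutation matrices. Near the identity, the distances with $i\ne t$ are bounded below, so $E\ge c\,\delta$ there. By relabeling and compactness, $E\ge c\,\delta$ everywhere.

We also have
$$|(\Psi-F)-(\Psi^*-F^*)|\le C\delta(A).$$
Near a permutation this follows by rescaling to $I+X$ and integrating Lemma B.2 along $I+sX$, $0\le s\le1$. These matrices represent fits because $\Theta>0$. Elsewhere it follows from the uniform bound on $|\Psi-F|$.

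Therefore $\Psi-\Psi^*\ge\delta(A)$ when $c(\Theta)$ is small enough, which proves uniqueness. It also shows that all partial derivatives $\partial\Psi/\partial X_{it}$ are positive at $X=0$. Hence all fits near the truth are good. Small sublevel sets of $\Psi$ are compact, invariant under the flow, and close to the relabelings of the truth. Lemma C.1 applies to them.

Finally let $T=2$, and relabel so that $\det A>0$. Then $A_{ii}\ge\det A\ge c$. After rescaling to $I+X$, the fits still form a compact set, on which Lemma B.2 applies with a common $\kappa$. For $i\ne t$ we have $R_{tt}\ge1$ and $R_{ti}\le0$. By (10) and compactness,
$$G_{itw}=\big(R_{tt}|k_t|_w-R_{ti}|k_i|_w\big)\big(1-\langle\hat k_t,\hat k_i\rangle_w\big)\ge c\sigma^2 .$$
Lemmas B.1 and B.2 give (R2) for small $c(\Theta)$.

The matrix $S$ is positive definite, so only its off-diagonal entry can vanish. If it does, then $X\ne0$ and $\dot S_{12}=-R_{12}S_{22}-R_{21}S_{11}>0$. So every fit is good, and Lemma C.1 applies. ∎

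## F Proof of Theorem 4.3

Regard $\Lambda_{abij}=A_{ai}S_{ij}A_{bj}$ as the joint law of a true pair $(a,b)\sim\Theta$ and a fitted pair $(i,j)\sim\alpha$. Let $\delta$ be the probability that the pairs differ, and let $\pi_t=\sum_j\alpha_{tj}$. Since the true topics are disjoint,
$$\delta\le\sum_t\pi_t|\mu_t-\mu_t^*|_1=2\Pr(i\ne a)\le2\delta.\tag{11}$$

A pair $(u,v)\sim M$ determines $(a,b)$. The posterior of the fitted pair is $q_{ij}=\Lambda_{abij}/\Theta_{ab}$, with marginals $q_{t\cdot}$ and $q_{\cdot t}$. The score $s=\nabla\log M(x)_{uv}$ has the blocks
$$q-\alpha,\qquad q_{t\cdot}(e_u-\mu_t)+q_{\cdot t}(e_v-\mu_t)\quad(t\le T),$$
and $\Psi_0=\mathbb E|s|_2^2$. We have $\mathbb E|q-q^*|_1=2\delta$, $|\alpha-\Theta|_1\le2\delta$ and $|s|_\infty\le2$. With (11), this gives
$$\mathbb E|s-s^*|_1\le C\delta,\qquad|\Psi_0-\Psi_0^*|\le C\delta,\tag{12}$$
where $C$ is absolute.

Given $(a,b)$, the tokens are independent with laws $\mu_a^*$ and $\mu_b^*$. Therefore
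$$\mathbb E\langle s^*,s\rangle=1-\delta-\langle\Theta,\alpha\rangle+\mathbb E\big[q_{a\cdot}(1-|\mu_a^*|_2^2)+q_{\cdot b}(1-|\mu_b^*|_2^2)\big].$$
The last term is largest at the truth, and $\langle\Theta,\Theta-\alpha\rangle\le\delta\max\Theta_{ij}$. Expanding the square gives
$$\Psi_0-\Psi_0^*\le-2(1-\max\Theta_{ij})\,\delta+\mathbb E|s-s^*|_2^2 .\tag{13}$$

*Part (a).* The function $\Psi_0$ is a polynomial in $\phi$, so the SGD flow has bounded speed. As $\Gamma$ is closed, the flow exists for all time.

Near the truth, $\delta\asymp|X|_1$ and the last term of (13) is $O(|X|_1^2)$. So every $\partial\Psi_0/\partial X_{it}$ is negative at $X=0$, and hence on some neighborhood $\mathcal N=\{|X|_1\le r_0\}$ in which $\alpha>0$. On $\mathcal N$ the gap $\Psi_0^*-\Psi_0$ is comparable to $|X|_1$. The retraction has a bounded lift $\xi=\dot\phi/\phi$ there, so (1) gives $|x'|\ge c|X|_1$. Thus on $\mathcal N$,
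$$(\Psi_0^*-\Psi_0)'=|x'|^2\ge c\,(\Psi_0^*-\Psi_0)^2 .$$

A point of $\Gamma$ has $X\ne0$. So a trajectory that visits $\mathcal N$ has a positive gap, and must reach $|X|_1=r_0$ in finite time. From then on its gap is at least $cr_0$, which by continuity keeps $\mathrm{err}$ above a fixed positive constant. A trajectory that visits no relabeling of $\mathcal N$ also has $\mathrm{err}$ bounded below by a fixed constant.

*Part (b).* Take $A=(1-z)I+zJ/T$ with $0<z\le\epsilon/4$. Then
$$(1-z)^2\alpha=\Theta-(2z-z^2)J/T^2>0,$$
so this is a fit. It satisfies $z/2\le\delta\le2z$, and $q_{ab}\ge1-2z/\epsilon$ for every true pair $(a,b)$. Hence $|s-s^*|_\infty\le Cz/\epsilon$. By (12), the last term of (13) is at most $C\delta z/\epsilon$.

Since $\max\Theta_{ij}\le1/2$, choosing $z/\epsilon$ to be a small absolute constant gives $\min\Psi_0\le\Psi_0^*-2c_1\lambda$, with $c_1>0$ absolute. By (12), any fit with $\Psi_0\le\min\Psi_0+c_1\lambda$ has $\delta\ge c_2\lambda$ under every labeling. Lemma D.1 gives $\pi_t=|b_t|_1|k_t|_1\le3/T$. So (11) yields $\mathrm{err}\ge c_2\lambda/3$. ∎

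## G Proof of Proposition 4.4

Index the true topics by the points of the projective plane over $\mathbb F_q$, and the fitted topics by its lines. Let the true topics be uniform on disjoint sets of $q$ words, and let $\lambda=2T/q$. For large $q$ the remaining hypotheses of Theorem 4.1 hold with $a=1$.

Let $E$ be the incidence matrix, so that $E^\top E=qI+J$. Put $A=zE/(q+1)+(1-z)J/T$. Then
$$\alpha=\chi\frac IT+(1-\chi)\frac J{T^2},\qquad\chi=\frac{(q+1)^2}{z^2q(1+\lambda)}=\frac{1+T/q}{z^2(1+2T/q)} .$$
For $z<1$ close to $1$ we have $\chi<1$, so this is a positive fit.

Each collineation permutes the word blocks and the fitted topics. The resulting permutation of the free variables preserves (1) and fixes $x(0)=\log\phi$. By uniqueness it fixes $x(\tau)$.

Collineations act transitively on incident point–line pairs, and on non-incident ones. So each column of the column stochastic matrix $A(\tau)$ is constant on the $q+1$ points of its line, and constant on the other $q^2$ points. All its entries are therefore at most $1/(q+1)$. The claim follows from $|\mu_t-\mu_i^*|_1=2(1-A_{it})$. ∎

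## H Proof of Proposition 3.1

Auxiliary notation in this section is local. We write $\Delta$ for a one-step increment and $\mathbb E_n$ for expectation given the past.

**Coordinates.** Near $\Gamma$, the matrix $M(x)$ has rank $T$, total mass one, and equal row and column spaces. Such matrices form a manifold of dimension $NT-1$.

Consider a variation of $(\mu,\alpha)$ that leaves $M$ unchanged to first order. Projecting off the span of the topics shows that the topic variations lie in this span. They then determine the variation of $\alpha$. So the kernel has dimension at most $T(T-1)$, in a domain of dimension $T(N-1)+T^2-1$. Hence $x\mapsto M(x)$ is a submersion into that manifold, and $\Gamma$ is smooth.

Choose a chart $y$ centered at $M$ and orthonormal there for $\|\cdot\|$. Regard $y$ as a function of $x$, with Jacobian $Y$. On $\Gamma=\{y=0\}$ we have $H_\ell=(Y^\top Y)_{\ell\ell}$, which is positive by (4). The stochastic gradient is $g(x)=Y^\top\omega$, where
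$$\mathbb E\omega=y+O(|y|^2),\qquad\mathbb E\omega\omega^\top=I/B+O(|y|).$$

**Momentum and the descent phase.** Put $\mathsf D=\mathrm{Diag}(\mathsf v^{-\gamma})$ and $\tilde x_n=x_n-\frac{\eta\beta}{1-\beta}\mathsf D_n\mathsf m_n$. Then
$$\Delta\tilde x=-\eta\mathsf D_ng(\tilde x_n)+\eta^2C_n\mathsf m_n+O(\eta\rho).\tag{14}$$
Here $C_n$ is a bounded random matrix whose conditional mean is smooth in $(\tilde x_n,\mathsf v_n)$.

Over $K/\eta$ steps, $\mathsf v$ changes by $O(K\rho/\eta)$. For fixed $K$, Doob's and Gronwall's inequalities applied to (14) show that the iterates follow the descent equation. Letting $K\to\infty$ slowly and restarting, we may assume that $x_0\to\bar x$.

Fix a small compact neighborhood of $x([0,\tau])$. Fix also a compact box of positive vectors whose interior contains $\mathsf v_0$ and all values of $\bar v(x)=\mathbb Eg(x)^2$ on that neighborhood. Stop the process when $(\tilde x,\mathsf v)$ leaves their product. All estimates below are taken up to this time, over $O(\eta^{-2})$ steps, with functions evaluated at $(\tilde x_n,\mathsf v_n)$.

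**The fast variables.** Let $\mathcal L=L-\min L\asymp|y|^2$. By (14),
$$\mathbb E_n\Delta\mathcal L\le-c\eta\mathcal L+C\eta^2,\qquad|\Delta\mathcal L|\le C(\eta\sqrt{\mathcal L}+\eta^2).$$
Young's inequality gives $\mathbb E_n\mathcal L_{n+1}^3\le(1-c\eta)\mathcal L_n^3+C\eta^4$. By iteration and the supermartingale maximal inequality,
$$\|y_n\|_{L^6}\le C\sqrt\eta+o(1)e^{-c\eta n},\qquad\max_n|y_n|\to0\ \text{ in probability}.\tag{15}$$

The vector $\mathsf v_n$ is a convex combination of $\mathsf v_0$ and past values of $\bar v$, plus a weighted sum of bounded martingale differences. By Azuma's inequality, it leaves the box with probability $O(\eta^{-2}e^{-c/\rho})=o(1)$.

Define
$$G=Y\mathsf DY^\top,\quad W=\mathsf DY^\top G^{-1},\quad P=I-WY,\quad z=\tilde x-Wy,\quad e=\mathsf v-\bar v(z).$$
With $\partial$ denoting differentiation in $x$, we have $\partial z[u]=Pu-\partial W[u]y$ and $P\mathsf DY^\top=0$. So $\Delta z=O(\eta|y|+\eta^2)$, with conditional mean $O(\eta|y|^2+\rho|y|+\eta^2)$.

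It follows that $e_{n+1}-(1-\rho)e_n$ has size $O(\rho+\eta|y|)$, with the same bound on its conditional mean. Summing the martingale and mean parts separately, and using (15), gives
$$\|e_n\|_{L^2}=O\big((1-\rho)^n+\sqrt\eta+\eta^2/\rho\big).\tag{16}$$

**Averaging.** Call a sequence of increments *negligible* if its partial sums tend to zero uniformly in probability. By (15), (16) and $\eta^2\ll\rho\ll\eta$, terms of order
$$\eta|y|^3+\eta^2|y|+\rho|y|^2+\rho|y||e|+\eta^2|e|+\eta\rho$$
are negligible. So are martingale differences of size $O(\eta|y|+\eta^2)$.

The momentum term $\eta^2\partial z[C_n\mathsf m_n]$ is also negligible. To see this, replace $C_n$ by its conditional mean, substitute $\mathsf m_n=g_n-\Delta\mathsf m/(1-\beta)$, and sum by parts. The coefficients change by $O(\eta)$ per step, and $\mathbb E_ng_n=O(|y|+\eta)$. The change in $\mathsf v$ contributes a term of size $O(\rho|y|)$ to $\Delta z$. Its conditional mean is $O(\rho|y|(|e|+|y|+\eta))$, so it is negligible too.

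Let $u_l=\mathsf D\nabla y_l$, so that $Yu_l$ is column $l$ of $G$. Taylor's formula now gives, up to negligible terms,
$$\Delta z=\eta\,\partial W[\mathsf DY^\top y]\,y+\frac{\eta^2}{2B}\sum_l\partial^2z[u_l,u_l].$$

The first term is quadratic in $y$. Given a smooth symmetric matrix field $\Omega(x,\mathsf v)$, solve $GQ+QG=\Omega$. Since $\Delta y=-\eta G\omega+O(\eta^2)$, up to negligible terms
$$\Delta(y^\top Qy)=-\eta\,y^\top\Omega y+\frac{\eta^2}{2B}\mathrm{tr}(\Omega G).$$
The left side telescopes and is negligible by (15). We may therefore replace $\eta yy^\top$ by $\eta^2G/(2B)$.

On $\Gamma$ we have $\partial^2z[u,u]=-2\partial W[u]Yu-W\partial^2y[u,u]$. Hence, up to negligible terms, $\Delta z=\eta^2f(z,\bar v(z))$, where
$$f=-\frac1{2B}\sum_l\big(\partial W[u_l]Yu_l+W\partial^2y[u_l,u_l]\big).$$

**The drift.** Differentiating $YW=I$ and using $WYu_l=u_l$ gives $Yf=0$. So $f$ is tangent to $\Gamma$, and on $\Gamma$
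$$f=Pf=-\frac1{2B}P\mathsf D\sum_l\nabla^2y_l\,\mathsf D\nabla y_l=-\frac1{4B}P\mathsf D\sum_\ell\mathsf D_{\ell\ell}\nabla H_\ell .$$
There $\mathsf D_{\ell\ell}=(H_\ell/B)^{-\gamma}$, and $P$ is the projection onto $\ker Y$ that is orthogonal for $\mathsf D^{-1}$. Thus $f$ equals $B^{2\gamma-1}/(4(1-\gamma))$ times the vector field defined by (1).

By Gronwall's inequality, $z_n$ follows this flow uniformly in probability. By (15), so does $x_n$. In particular, the probability that the process is stopped tends to zero. ∎
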